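# Descent and limiting behavior of boosted local quasi-likelihood estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks what the boosting algorithm of Ueki and Fueda (2010) optimizes, and where it goes if it is never stopped. The data and the bandwidth are fixed, the quasi-likelihood is strictly concave in the linear predictor, and the initial fit is finite. We find that (a) for every link and every symmetric nonnegative kernel, each step decreases a kernel lack-of-fit statistic, although the quasi-likelihood may tend to $-\infty$; (b) under a tail condition met by the usual models, the fitted values have limits if the kernel matrix is positive definite or the scores are bounded on one common side; (c) in the log-link gamma model with a scalar covariate, distinct design points and the Epanechnikov kernel, almost surely at most two fitted means in any interval of one bandwidth stay finite; and (d) in logistic regression with a positive kernel and a positive definite kernel matrix, the margins grow linearly, at a rate given by an angle between the two classes.

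**Keywords** Boosting · Epanechnikov kernel · Local quasi-likelihood · Lyapunov function · Margin · Positive definite kernel

## 1 Introduction

This paper concerns the long-run behavior of boosting in likelihood-based kernel regression. Ueki and Fueda (2010) start from the local constant quasi-likelihood estimator (Fan et al. 1995) and repeatedly add the local constant that best corrects the current fit. They proved that one correction lowers the interior bias from $O(h^2)$ to $O(h^4)$, where $h$ is the bandwidth. Boosting is normally understood as descent on a loss (Friedman 2001). Here, however, the corrections at different points are computed separately and applied together, with no step size, so nothing forces the quasi-likelihood to improve. Is anything being optimized, and what is the limit?

In the Gaussian model the iteration is linear. Its bias was studied by Di Marzio and Taylor (2008) and Park et al. (2009). It converges to the responses when the kernel matrix is positive definite, and a negative eigenvalue makes it diverge (Di Marzio and Taylor 2008; Cornillon et al. 2008). Chatla (2022) avoids the divergence by changing the smoother. In the Poisson and gamma models the iteration turns out to have the form of the image space reconstruction algorithm of Daube-Witherspoon and Muehllehner (1986). Descent and convergence of that algorithm are known for convex problems (De Pierro 1987; Eggermont 1990; Sha et al. 2007). Related interior methods converge for indefinite quadratics (Losert and Akin 1983; Tseng et al. 2011). These analyses use an explicit update, which already fails to exist in logistic regression. We know of no descent or convergence result for a general link.

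We show that one Lyapunov function serves all strictly concave quasi-likelihoods and all symmetric nonnegative kernels (Theorem 1). It is a version of the lack-of-fit statistic of Zheng (1996). Under a tail condition it yields convergence (Theorem 2) and reveals a third behavior, absent from the linear theory: with an indefinite kernel matrix and scores bounded on one side, the algorithm can converge to a degenerate fit. We describe that fit for the gamma model, and for the Poisson model from almost every starting value (Theorem 3). For logistic regression with a positive kernel and a positive definite kernel matrix, we characterize the limiting classifier (Theorem 4).

## 2 Boosting and the score residuals

### 2.1 The boosting algorithm

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be the data, with $X_i\in\mathbb R^d$. The mean ranges over an open interval $I$ whose closure contains the responses. The link $g$ is a smooth increasing bijection from $I$ to $\mathbb R$. The quasi-likelihood satisfies $\partial Q(m,y)/\partial m=(y-m)/V(m)$ with $V>0$, and the $i$th score is
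$$\psi_i(t)=\frac{d}{dt}Q\{g^{-1}(t),Y_i\}.$$
The kernel satisfies $K\ge0$, $K(-x)=K(x)$ and $K(0)>0$. Put
$$k_i(x)=K\{(x-X_i)/h\}/K(0),\qquad W_{ij}=k_i(X_j).$$
The kernel matrix $W$ is symmetric, with nonnegative entries and unit diagonal.

**Algorithm 1** (Ueki and Fueda 2010) Let $\hat\eta_{-1}$ be any constant. For $b=-1,0,1,\dots$, put $\hat\eta_{b+1}(x)=\hat\eta_b(x)+\hat\delta_b(x)$, where $\hat\delta_b(x)$ solves
$$\sum_{i=1}^n k_i(x)\,\psi_i\{\hat\eta_b(X_i)+\delta\}=0. \tag{1}$$

Then $\hat\eta_0$ is the local constant estimator, and $\hat m_b=g^{-1}(\hat\eta_b)$ is the fitted mean. The values at the design points evolve on their own, so the algorithm can also be run from any *starting vector* $\{\hat\eta_{-1}(X_i)\}\in\mathbb R^n$. The *score residuals* form the vector $r_b$ with entries $\psi_i\{\hat\eta_b(X_i)\}$.

### 2.2 Conditions and examples

Let $J_i$ be the closure in $\mathbb R$ of the range of $\psi_i$, and let $J=J_1\times\dots\times J_n$. We use three conditions.

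(i) Each $\psi_i$ is continuously differentiable, with $\psi_i'<0$.

(ii) The local constant estimate $\hat\eta_0(X_j)$ is finite for every $j$.

(iii) Each $J_i$ contains $0$. If $\psi_i(t)$ has a finite limit $\ell$ at $+\infty$ or $-\infty$, then $c|\psi_i(t)-\ell|\le|\psi_i'(t)|\le C$ in that tail, for some $c,C>0$.

The limits of the left side of (1) as $\delta\to\pm\infty$ do not depend on $\hat\eta_b$. Hence, under (i) and (ii), equation (1) has a unique root at every design point and every step. Conditions (i) and (iii) hold in the following examples.

*Example 1* (Gaussian model, identity link) Here $\psi_i(t)=Y_i-t$ and $J_i=\mathbb R$.

*Example 2* (Poisson model, log link) Here $\psi_i(t)=Y_i-e^t$ and $J_i=(-\infty,Y_i]$.

*Example 3* (gamma model with shape $\alpha$, log link) Here $Y_i>0$, $\psi_i(t)=\alpha(Y_ie^{-t}-1)$ and $J_i=[-\alpha,\infty)$.

*Example 4* (binary responses) With the logit link, $\psi_i(t)=Y_i-e^t/(1+e^t)$ and $J_i=[Y_i-1,Y_i]$. With the probit link, $J_i$ is $[0,\infty)$ if $Y_i=1$ and $(-\infty,0]$ if $Y_i=0$.

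## 3 Descent and convergence properties

All proofs are in the Appendix. Theorems 1, 2 and 4 allow any starting vector.

### 3.1 The quantity that is optimized

Define
$$L(r)=r^TWr=\sum_{i,j}W_{ij}r_ir_j .$$
Up to normalization, this is Zheng's statistic computed from the scores, with its diagonal terms retained.

**Theorem 1** *Under (i) and (ii), every step satisfies*
$$L(r_b)-L(r_{b+1})\ge\|r_b-r_{b+1}\|^2 .$$
*In particular, $L$ decreases strictly unless the fitted values at the design points stay unchanged.*

No bound on the curvature of $Q$ is needed, and $W$ may be indefinite. In the indefinite case $L$ can become negative, and it then keeps moving away from its value at a perfect fit.

### 3.2 Convergence

**Theorem 2** *Suppose that (i)–(iii) hold.*

*(a) The sequence $(r_b)$ is bounded if $W$ is positive definite, or if the $\psi_i$ are all bounded above, or if they are all bounded below.*

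*(b) If $(r_b)$ is bounded, it has a limit $r_\infty$, and*
$$L(r_b)-L(r_\infty)=O(b^{-2}),\qquad \sum_{k\ge b}\|r_{k+1}-r_k\|=O(b^{-1/2}).$$
*Each $\hat m_b(X_j)$ has a limit in $[-\infty,\infty]$. The point $r_\infty$ is a Karush–Kuhn–Tucker point for minimizing $L$ over $J$:*
$$(Wr_\infty)_j>0\Rightarrow r_{\infty,j}=\min J_j,\qquad (Wr_\infty)_j<0\Rightarrow r_{\infty,j}=\max J_j. \tag{2}$$

*(c) If $W$ is positive definite, then $\|r_b\|=O(b^{-1})$ and $\hat m_b(X_j)\to Y_j$ for every $j$.*

*(d) Suppose that $L(r_b)<0$ for some $b$. If $(r_b)$ is bounded, then $\sum_iQ\{\hat m_b(X_i),Y_i\}\to-\infty$. If no $J_j$ has a finite nonzero endpoint, then $(r_b)$ is unbounded.*

Thus the score residuals of the Poisson, gamma and logit algorithms converge for every kernel. Those of the Gaussian and probit algorithms are unbounded once $L$ is negative.

Positive definiteness cannot be dropped from (c). If it fails, choose $a\ne0$ with $a^TWa<0$ or $Wa=0$. Take responses $Y_i=m+\epsilon a_i\in I$ in a model where (i) holds for them, and let $\hat\eta_{-1}=g(m)$. Then $r_{-1}$ is a nonzero multiple of $a$. Either $L$ is negative from the start or the algorithm never moves, and in neither case does $r_b$ tend to zero.

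### 3.3 Collapse in the Poisson and gamma models

Call $X_j$ a *survivor* if $\lim_b\hat m_b(X_j)\in(0,\infty)$, and let $S$ be the set of indices of the survivors. At all other design points the fitted mean tends to $0$ in the Poisson model and to $\infty$ in the gamma model.

**Theorem 3** *In Example 3, with responses that have a joint density given the design, the following statements hold with probability one for Algorithm 1. In Example 2, for any data satisfying (ii), they hold for Lebesgue-almost every starting vector.*

*(a) The submatrix $W_{SS}$ is positive semidefinite. For each $j$, there is $i\in S$ with $W_{ij}>0$.*

*(b) Let $d=1$, let the design points be distinct, and let $K(x)\propto(1-x^2)_+^\nu$ for an integer $\nu\ge1$. Then every closed interval of length $h$ contains at most $\nu+1$ survivors.*

The cases $\nu=1,2,3$ are the Epanechnikov, biweight and triweight kernels. When the design fills out a bounded interval, the number of survivors is therefore of order $1/h$, however large $n$ is. For the Epanechnikov kernel, the bandwidth also fixes their spacing.

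**Proposition 1** *Consider independent, identically distributed observations from Example 2 or 3, with the Epanechnikov kernel. Let the design density and the mean function be continuous and positive on the design interval $[0,1]$. Suppose that $h\to0$, $\epsilon/h\to0$ and $n\epsilon/\log n\to\infty$. Then, with probability tending to one, the following holds for every starting vector: each survivor in $[\epsilon,1-\epsilon]$ has another survivor at a distance between $h-\epsilon$ and $h+\epsilon$.*

The phenomenon resembles the clustering of particles whose interaction potential has a negative Fourier mode (Likos et al. 2001).

### 3.4 The limiting classifier in logistic regression

Put $s_i=2Y_i-1$. When $W$ is positive definite, give the span of $k_1,\dots,k_n$ the inner product $\langle k_i,k_j\rangle=W_{ij}$. Let $\mathcal C_+$ and $\mathcal C_-$ be the cones of nonnegative combinations of the $k_i$ with $s_i=1$ and $s_i=-1$, respectively.

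**Theorem 4** *In the logit model, suppose that both labels occur, that $K$ is everywhere positive and that $W$ is positive definite. Then the weights $p_{b,i}=|r_{b,i}|/\|r_b\|_1$ converge to a vector $p$. The functions $G_\pm=\sum_{i:s_i=\pm1}p_ik_i$ have equal norms and form an angle $\theta\in(0,\pi/2)$. Moreover:*

*(a) For every $x$,*
$$\frac{\hat\eta_b(x)}b\to\frac12\log\frac{G_+(x)}{G_-(x)} .$$

*(b) Among the nonzero members of $\mathcal C_+$, the function $G_+$ makes the smallest angle with $G_-$. The same holds with the signs exchanged.*

*(c) For every $i$, $\lim_b s_i\hat\eta_b(X_i)/b\ge-\frac12\log\cos\theta$, with equality whenever $p_i>0$.*

The assumptions hold for the Gaussian kernel with distinct design points. For comparison, gradient descent on the logistic loss has margins of order $\log b$ and selects the maximum-margin direction (Soudry et al. 2018). A hard-margin support vector machine bisects the nearest points of two convex hulls (Bennett and Bredensteiner 2000). Algorithm 1 has margins of order $b$, and its limiting boundary $G_+=G_-$ bisects two mutually nearest *rays* of the class cones. See Seeger and Sossa (2016) for critical angles between cones.

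## 4 Illustrations

The limits in this section are exact. Take the Epanechnikov kernel, $h=1$, design points $(-\frac12,0,\frac12)$ and responses $(1,0,1)$. Then $W_{12}=W_{23}=\frac34$ and $W_{13}=0$. By symmetry the residuals have the form $(a,-c,a)$, with
$$L=(2a-c)(a-c),\qquad (Wr)_1=a-\tfrac34c,\qquad (Wr)_2=\tfrac32a-c .$$
At the constant $\hat\eta_{-1}=g(3/5)$, the residual vector is proportional to $(2,-3,2)$. Hence $L$ is negative throughout, and Theorem 2 gives the following.

- *Logit model.* Since $a,c\in[0,1]$, condition (2) forces $a=\frac34c$. Negativity of $L$ gives $c>0$, so $(Wr)_2>0$ and $c=1$. The fitted probabilities converge to $(\frac14,1,\frac14)$. Every training point is eventually misclassified.
- *Poisson model.* Negativity gives $c>0$, so $(Wr)_2=0$. Then $(Wr)_1<0$ and $a=1$. The fitted means converge to $(0,\frac32,0)$, and the only survivor is the point with count zero.
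- *Gaussian and probit models.* The score residuals are unbounded.

With the triangular kernel, $W$ is positive definite, and all four fits converge to $(1,0,1)$.

Theorem 3 applies directly to the exponential simulations of Ueki and Fueda (2010), which use the Epanechnikov kernel and $100$ design points in $[-1,1]$. At their bandwidth $h=0.99$, three intervals of length $h$ cover the design. If the boosting is continued, then with probability one at least $94$ of the $100$ fitted means tend to infinity. This is consistent with the gains they report over the first three iterations.

## 5 Concluding remarks

For strictly concave quasi-likelihoods, the algorithm is a descent method for $L$. A negative value of $L(r_b)$, which is cheap to monitor, certifies that the iteration can never approach the data. When many iterations are planned, a positive definite kernel is the safer choice.

Three questions remain. First, Theorem 3 needs a generic starting vector in the Poisson model, and we have not proved an analogue for the logit link. Second, Theorem 4 gives mutually nearest rays, but does not say when their angle is the global minimum between the cones. Third, our limits are taken at fixed data, and they do not determine how many iterations pass before the collapse becomes visible.

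## Appendix: Proofs

**Preliminary** Positive constants $c,C$ may depend on the data and the starting vector, but not on $b$. Within one step we drop the index $b$ and mark the next iterate by a prime. We write $\eta_j=\hat\eta_b(X_j)$, $\delta_j=\hat\delta_b(X_j)$, $u=Wr$ and $\Delta=r-r'$. The following lemma is a standard device (cf. Absil et al. 2005).

**Lemma 1** *Let $1<\gamma<2$ and $\beta=1/(\gamma-1)$. Suppose that, for large $b$, numbers $e_b\ge0$ and vectors $x_b$ satisfy*
$$e_b-e_{b+1}\ge c\max\{e_b^\gamma,\|x_{b+1}-x_b\|^2\}.$$
*Then $e_b=O(b^{-\beta})$ and $\sum_{k\ge b}\|x_{k+1}-x_k\|=O(b^{(1-\beta)/2})$.*

*Proof* While $e_{b+1}>0$, convexity gives
$$e_{b+1}^{1-\gamma}-e_b^{1-\gamma}\ge(\gamma-1)e_b^{-\gamma}(e_b-e_{b+1})\ge c(\gamma-1),$$
which proves the first claim. By the Cauchy–Schwarz inequality, $\sum_{b\le k<2b}\|x_{k+1}-x_k\|\le(be_b/c)^{1/2}$. Since $\beta>1$, summing over dyadic blocks proves the second. ∎

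### Proof of Theorem 1

Put $\phi_i(t)=\psi_i(\eta_i)-\psi_i(\eta_i+t)$. Each $\phi_i$ is strictly increasing and vanishes at zero. Equation (1) reads
$$u_j=\sum_iW_{ij}\phi_i(\delta_j),\qquad\text{while}\qquad \Delta_j=\phi_j(\delta_j). \tag{3}$$
In particular, $u_j$, $\delta_j$ and $\Delta_j$ have the same sign. By (3) and the symmetry of $W$,
$$
\begin{aligned}
L(r)-L(r')&=2\Delta^Tu-\Delta^TW\Delta\\
&=\sum_{i,j}W_{ij}\bigl\{\phi_i(\delta_j)\phi_j(\delta_j)+\phi_i(\delta_i)\phi_j(\delta_i)-\phi_i(\delta_i)\phi_j(\delta_j)\bigr\}.
\end{aligned}\tag{4}
$$
The first two products in the braces are nonnegative. If $\delta_i\delta_j\le0$, the third product is nonpositive. If $\delta_i\delta_j>0$ and $|\delta_i|\le|\delta_j|$, then $|\phi_i(\delta_i)|\le|\phi_i(\delta_j)|$, so the third product is at most the first. If $\delta_i\delta_j>0$ and $|\delta_j|\le|\delta_i|$, it is at most the second.

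Every term of (4) is therefore nonnegative. The diagonal terms sum to $\|\Delta\|^2$. ∎

### Proof of Theorem 2

**Boundedness** If $W$ is positive definite, the sublevel sets of $L$ are bounded. If all $\psi_i\le M$, put $z=M\mathbf 1-r\ge0$. Then $z^TWz\ge\|z\|^2$, so $L(r)\ge\|z\|^2-C\|z\|-C$. Scores bounded below are treated in the same way. Theorem 1 now gives (a).

**Size of the decrease** Assume that $(r_b)$ is bounded. For $v\in J_j$, let $d_j(v)$ be the minimum of $1$ and the distances from $v$ to the finite endpoints of $J_j$. Write $d_j=d_j(r_j)$ and
$$\Gamma(r)=\sum_jd_ju_j^2 .$$
Let $U_j$ be the smallest closed interval containing all the points $\hat\eta_b(X_j)\pm1$. It can be unbounded only in a direction in which $\psi_j$ has a finite limit. By (i) and (iii),
$$c\,d_j\{\psi_j(t)\}\le|\psi_j'(t)|\le C\qquad(t\in U_j). \tag{5}$$
The upper bound and (3) give $|u_j|\le C|\delta_j|$ when $|\delta_j|\le1$. Since $u$ is bounded, $\min(1,|\delta_j|)\ge c|u_j|$ in all cases.

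Now integrate the lower bound in (5) from $\eta_j$ toward $\eta_j+\delta_j$, over a length $\min(1,|\delta_j|)$. Along this segment $\psi_j$ stays within $|\Delta_j|$ of $r_j$, and $d_j(\cdot)$ is $1$-Lipschitz. Hence $|\Delta_j|\ge c|u_j|(d_j-|\Delta_j|)$. As $u$ is bounded, this gives $|\Delta_j|\ge c\,d_j|u_j|$ with a new constant, and so $\Delta^Tu\ge c\,\Gamma(r)$.

By (4) and Theorem 1, $2\Delta^Tu\le(1+\|W\|)\{L(r)-L(r')\}$. Therefore
$$L(r)-L(r')\ge c\,\Gamma(r). \tag{6}$$
The bounded decreasing sequence $L(r_b)$ has a limit $L_\infty$, and (6) shows that $\Gamma(r_b)\to0$.

**An error bound** This step follows the approach of Luo and Tseng (1992). Consider the finitely many linear systems in $\bar r\in\mathbb R^n$ obtained as follows: for each $j$, either require $(W\bar r)_j=0$, or set $\bar r_j$ equal to a finite endpoint of $J_j$. If $\bar r$ and $\tilde r$ solve the same system, then
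$$L(\bar r)-L(\tilde r)=\sum_j(\bar r_j-\tilde r_j)(W\bar r+W\tilde r)_j=0 .$$
So $L$ takes finitely many values on the solutions of these systems.

Let $r=r_b$ with $b$ large, and put $\epsilon=\Gamma(r)^{1/3}<1$. If $d_j\le\epsilon$, select the equation for the nearest endpoint. Otherwise $|u_j|\le\epsilon$, and we select $(W\bar r)_j=0$. Then $r$ satisfies every selected equation to within $\epsilon$.

The residual of an inconsistent linear system is bounded away from zero, and the distance to the solution set of a consistent one is at most a constant times the residual. Hence, for large $b$, the selected system has a solution $\bar r$ with $\|r-\bar r\|\le C\epsilon$.

For indices of the first kind,
$$|(r_j-\bar r_j)u_j|=d_j|u_j|\le\{d_j\Gamma(r)\}^{1/2}\le\epsilon^2.$$
For the other indices, $|(r_j-\bar r_j)u_j|\le C\epsilon^2$. Consequently,
$$|L(r)-L(\bar r)|=|2(r-\bar r)^Tu-(r-\bar r)^TW(r-\bar r)|\le C\,\Gamma(r)^{2/3}.$$
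Since $L(\bar r)$ has finitely many possible values, it equals $L_\infty$ for large $b$. By (6) and Theorem 1, Lemma 1 applies with $e_b=L(r_b)-L_\infty$, $x_b=r_b$ and $\gamma=3/2$. This proves the convergence and the rates in (b). The fitted values have limits because each $\psi_j$ is strictly monotone.

**The limit** We have $\Gamma(r_\infty)=0$. If $(Wr_\infty)_j>0$, then $r_{\infty,j}$ is an endpoint of $J_j$. By (3), $r_{b,j}$ is eventually strictly decreasing, so this is the lower endpoint. The other sign is symmetric, and (2) follows.

Since $0\in J_j$, condition (2) gives $r_{\infty,j}(Wr_\infty)_j\le0$ for every $j$. Thus $L(r_\infty)\le0$. If $W$ is positive definite, then $r_\infty=0$ and $\|r_b\|^2\le CL(r_b)=O(b^{-2})$.

If $Y_j\in I$, the unique zero of $\psi_j$ is $g(Y_j)$. If $Y_j$ is an endpoint of $I$, then $\psi_j$ has constant sign and approaches zero only as $g^{-1}(t)\to Y_j$. In both cases $r_{b,j}\to0$ implies $\hat m_b(X_j)\to Y_j$. This proves (c).

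For (d), suppose that $(r_b)$ is bounded. Then $L(r_\infty)<0$, so some $r_{\infty,j}$ is a finite nonzero endpoint of $J_j$. This proves the last assertion. For that $j$, either $\hat\eta_b(X_j)\to+\infty$ with a negative limiting score, or $\hat\eta_b(X_j)\to-\infty$ with a positive one. Hence $Q\{\hat m_b(X_j),Y_j\}\to-\infty$.

The other terms are bounded above. Indeed, each $\psi_i$ either has a zero or, by (iii), tends to zero exponentially fast in one tail. ∎

### Proof of Theorem 3

**Reduction** In the Poisson model put $z_i=e^{\eta_i}$ and $v_i=Y_i$. In the gamma model put $z_i=Y_ie^{-\eta_i}$ and $v_i=1$. In both cases $Wv$ has positive entries, and (1) becomes
$$z'=\Phi(z),\qquad \Phi(z)_j=z_j\frac{(Wv)_j}{(Wz)_j}.$$
By Theorem 2, every positive orbit converges to a point $z^*\ge0$ such that
$$(Wz^*)_j\ge(Wv)_j\ \text{ for all } j,\qquad\text{with equality for } j\in S=\{j:z_j^*>0\}. \tag{7}$$
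This proves the second assertion of (a).

In the gamma model, $\Phi$ does not involve the responses, and the choice $\hat\eta_{-1}=0$ starts the orbit at $z=Y$. For both models it therefore suffices to prove that $W_{SS}$ is positive semidefinite for almost every initial $z\in(0,\infty)^n$. The connected components of the graph $\{W_{ij}>0\}$ evolve separately, so we may assume that this graph is connected.

We adapt the saddle-avoidance argument of Lee et al. (2016) and Panageas et al. (2019). There a small step size makes the update a diffeomorphism. Here its Jacobian is singular everywhere, and we pass to rays instead.

**Local instability** Call a point $z^*\ge0$ satisfying (7) *bad* if $W_{SS}$ has a negative eigenvalue. The map $\Phi$ is smooth near a bad point and fixes it. In its Jacobian $D$ at that point, the rows outside $S$ have only diagonal entries. The block indexed by $S$ is the identity minus $\operatorname{diag}\{z_j^*/(Wv)_j\}W_{SS}$. This product is similar to a matrix congruent to $W_{SS}$, so $D$ has an eigenvalue greater than one.

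Split $\mathbb R^n=V_1\oplus V_2$ into the invariant subspaces of $D$ for eigenvalues of modulus greater than one and at most one. Choose norms such that
$$\|Dx_1\|\ge\lambda_1\|x_1\|\ \ (x_1\in V_1),\qquad \|Dx_2\|\le\lambda_2\|x_2\|\ \ (x_2\in V_2),\qquad 1<\lambda_2<\lambda_1,$$
and use their maximum on $\mathbb R^n$. On a small open ball $U$ about $z^*$, the map $\Phi-D$ has Lipschitz constant at most $\epsilon<(\lambda_1-\lambda_2)/2$. Let $N_U$ be the set of points whose entire forward orbit lies in $U$.

Suppose that two points of $N_U$ have difference $x_1+x_2$ with $\|x_1\|>\|x_2\|$. This inequality persists under $\Phi$, and $\|x_1\|$ grows by a factor of at least $\lambda_1-\epsilon>1$ at each step. That is impossible in $U$. Thus $N_U$ is a Lipschitz graph over a subset of $V_2$, and it has measure zero.

**Passing to rays** Since $\Phi(tz)=\Phi(z)$ for $t>0$, the map $\Phi$ induces a map $\bar\Phi$ on positive rays. In logarithmic coordinates the space of rays is $\mathbb R^n/\mathbb R\mathbf 1$. The derivative of $\bar\Phi$ is induced by $\mathrm{Id}-P$, where $P_{ji}=W_{ji}z_i/(Wz)_j$ is an irreducible stochastic matrix.

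If $x-Px=t\mathbf 1$, multiplication by the stationary distribution gives $t=0$, and then $x$ is constant. Hence $\bar\Phi$ is a local diffeomorphism, and preimages of null sets under it are null.

Because $U$ is open and $\Phi$ is constant on rays, a ray that meets $N_U$ meets it in a set of positive length. By Fubini's theorem, the positive rays meeting $N_U$ form a null set. Countably many balls $U$ cover the bad points, and an orbit converging to a bad point eventually enters one of the corresponding sets $N_U$. Its initial ray thus lies in a countable union of null sets. This proves (a).

**Counting survivors** Rescale so that $h=1$, and suppose that $\nu+2$ survivors $x_i$ lie in a closed unit interval. Choose $a\ne0$ with $\sum_ia_ix_i^l=0$ for $0\le l\le\nu$. The Vandermonde determinant shows that $\sum_ia_ix_i^{\nu+1}\neq0$. Put
$$H(x)=\sum_ia_i\{1-(x-x_i)^2\}^\nu .$$
The polynomial $\{1-(x-y)^2\}^\nu$ has total degree $2\nu$. Hence $H$ has degree exactly $\nu-1$, with leading coefficient $\pm\binom{2\nu}{\nu+1}\sum_ia_ix_i^{\nu+1}$.

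It follows that $\sum_ja_jH(x_j)=0$. This is the quadratic form, at $a$, of the kernel matrix of the $\nu+2$ points. That matrix is positive semidefinite by (a), so it annihilates $a$. Thus $H$ has $\nu+2$ zeros, a contradiction. ∎

### Proof of Proposition 1

Let $f$ be the design density and put $\lambda(x)=f(x)E(v_i\mid X_i=x)$. Bernstein's inequality and a union bound over a grid show that, for each fixed $\kappa>0$,
$$\sum_iv_i1_{\{X_i\in A\}}=\{1+o_p(1)\}\,n\int_A\lambda, \tag{8}$$
uniformly over intervals $A\subset[0,1]$ of length at least $\kappa\epsilon$. In particular, (ii) holds with probability tending to one.

Put $\Psi=\sum_iz_i^*k_i$ and $\Psi_0=\sum_iv_ik_i$. Let $x_0\in[\epsilon,1-\epsilon]$ be a survivor. By (8), there are design points $x_\pm$ with $\epsilon/2<\pm(x_\pm-x_0)<\epsilon$. Let $M$ be the triangular probability density on $[x_-,x_+]$ with mode $x_0$.

By (7), the function $\Psi-\Psi_0$ vanishes at $x_0$ and is nonnegative at $x_\pm$. Its second divided difference is therefore nonnegative, that is,
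$$\int M\,d\Psi'\ge\int M\,d\Psi_0' .$$
The measure $(h^2/2)\,dk_i'$ has density $-1$ on $(X_i-h,X_i+h)$ and atoms of mass $h$ at $X_i\pm h$.

Suppose that no survivor lies at a distance between $h-\epsilon$ and $h+\epsilon$ from $x_0$. Then
$$\frac{h^2}2\int M\,d\Psi'=-\sum_{|X_i-x_0|<h}z_i^*\le-\Psi(x_0)=-\Psi_0(x_0).$$
Combining the last two displays gives
$$h\sum_iv_i\{M(X_i-h)+M(X_i+h)\}\le\sum_{|X_i-x_0|<h+\epsilon}v_i\{1-k_i(x_0)\}.$$
At least one of the two translates of $[x_-,x_+]$ by $\pm h$ lies in $[0,1]$. Approximating the summands by step functions and using (8), we find that the left side is at least $\{1+o_p(1)\}nh\lambda(x_0)$. The right side is at most $\{2/3+o_p(1)\}nh\lambda(x_0)$. These bounds are uniform in $x_0$ and do not involve the starting vector. With probability tending to one, they contradict each other. ∎

### Proof of Theorem 4

**The asymptotic recursion** Put $w_i=|r_i|$ and $\omega=\sum_iw_i$, and let $\omega_\pm$ be the totals over the two classes. Theorem 2(c) gives $\omega\to0$. For the logit link,
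$$\psi_i(\eta_i+\delta)=\frac{s_iw_ie^{-s_i\delta}}{1-w_i+w_ie^{-s_i\delta}} .$$
Fix $x$, and put $H_\pm=\sum_{s_i=\pm1}w_ik_i(x)$ and $\delta^0=\frac12\log(H_+/H_-)$. Since $K>0$, we have $H_\pm\asymp\omega_\pm$. For $|\delta-\delta^0|\le1$, it follows that $w_ie^{-s_i\delta}\le C(\omega_+\omega_-)^{1/2}\le C\omega$.

On this range, the left side of (1) is $H_+e^{-\delta}\{1+O(\omega)\}-H_-e^{\delta}\{1+O(\omega)\}$. It changes sign within $O(\omega)$ of $\delta^0$, so
$$\hat\delta_b(x)=\tfrac12\log(H_+/H_-)+O(\omega). \tag{9}$$
Write $W=A+B$, where $A$ retains the entries within a class and $B$ those between the classes. Then
$$w_j'=w_j\left\{\frac{(Bw)_j}{(Aw)_j}\right\}^{1/2}\{1+O(\omega)\}. \tag{10}$$
The leading term is essentially the boosted kernel discriminant recursion of Di Marzio and Taylor (2005), and it is an update of the type studied by Sha et al. (2007).

By (10), both class totals of $w'$ are of order $(\omega_+\omega_-)^{1/2}$. Thus, for large $b$, the vector $p_b=w/\omega$ lies in a compact subset $\Sigma$ of the simplex on which both class totals are bounded away from zero. On $\Sigma$, all entries of $Ap$ and $Bp$ are bounded above and away from zero.

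**An increasing ratio** Define $\rho(w)=w^TBw/w^TAw$. Since $w^T(A-B)w=L(r)$ is a positive definite form, $\rho\le\bar\rho$ for some $\bar\rho<1$. Put
$$t_j^2=\frac{(Bw)_j}{\rho(w)(Aw)_j},\qquad \tilde w_j=w_jt_j,\qquad \pi_j=\frac{w_j(Aw)_j}{w^TAw}.$$
Then $\sum_j\pi_j=\sum_j\pi_jt_j^2=1$. Following Sha et al. (2007), we use $t_it_j\le(t_i^2+t_j^2)/2$ and $t_it_j\ge1+\log t_i+\log t_j$. These give
$$\tilde w^TA\tilde w\le w^TAw,\qquad \tilde w^TB\tilde w\ge w^TBw\sum_j\pi_jt_j^2(1+\log t_j^2). \tag{11}$$
By (10), $w_j'=\rho^{1/2}\tilde w_j\{1+O(\omega)\}$. The first inequality in (11) then shows that $w^TAw$ decreases geometrically. Thus $\omega=O(\kappa^b)$ for some $\kappa<1$.

Since $t^2\log t^2-t^2+1\ge(t-1)^2$, the inequalities (11) also give
$$\rho(\tilde w)\ge\rho(w)\Bigl\{1+\sum_j\pi_j(t_j-1)^2\Bigr\}.$$
On $\Sigma$, this sum is comparable to
$$\Lambda(p)=\sum_jp_j\{(Bp)_j-\rho(p)(Ap)_j\}^2 .$$
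Also $\sum_jp_j|t_j-1|\le C\Lambda(p)^{1/2}$ there. Writing $\rho_b=\rho(p_b)$ and $\Lambda_b=\Lambda(p_b)$, we obtain
$$\rho_{b+1}-\rho_b\ge c\Lambda_b-C\kappa^b,\qquad \|p_{b+1}-p_b\|^2\le C(\Lambda_b+\kappa^b). \tag{12}$$
In particular, $\rho_b$ has a limit $\rho_\infty\in(0,1)$, and $\Lambda_b\to0$.

**Convergence of the weights** We use the inequality of Łojasiewicz (1963). If $R$ is real analytic near $\zeta^*$, then there are $\gamma\in(1,2)$ and $C$ such that, near $\zeta^*$,
$$|R(\zeta)-R(\zeta^*)|^\gamma\le C\|\nabla R(\zeta)\|^2 .$$
Take $R(\zeta)=\rho(\zeta_1^2,\dots,\zeta_n^2)$, which is analytic away from the origin. At $\zeta_j=p_j^{1/2}$ we have $\|\nabla R\|^2=16\Lambda(p)/(p^TAp)^2$.

The limit points of the sequence $(p_b^{1/2})$ form a compact set on which $R=\rho_\infty$. A finite cover of this set gives $|\rho_\infty-\rho_b|^\gamma\le C\Lambda_b$ for large $b$, with a single $\gamma\in(1,2)$.

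Put $e_b=\rho_\infty-\rho_b+C'\kappa^b$ with $C'$ large. By (12), $e_b-e_{b+1}\ge c(\Lambda_b+\kappa^b)$, so $e_b$ decreases to zero. Both $e_b^\gamma$ and $\|p_{b+1}-p_b\|^2$ are at most $C(\Lambda_b+\kappa^b)$. Lemma 1 shows that $p_b$ converges to some $p\in\Sigma$, and $\Lambda(p)=0$.

**The limit** Since $\Lambda(p)=0$, we have $t_j(p)=1$ whenever $p_j>0$. Then (10) gives $p_{b+1,j}/p_{b,j}\to t_j(p)$ for every $j$. As $p_{b,j}$ is positive and bounded, $t_j(p)\le1$. Thus
$$(Bp)_j\le\rho_\infty(Ap)_j\ \text{ for all }j,\qquad\text{with equality if }p_j>0. \tag{13}$$
Multiplying by $p_j$ and summing over each class gives
$$\langle G_+,G_-\rangle=\rho_\infty\|G_+\|^2=\rho_\infty\|G_-\|^2 .$$
So the norms agree and $\cos\theta=\rho_\infty$.

For $F\in\mathcal C_+$, inequality (13) yields
$$\langle F,G_-\rangle\le\rho_\infty\langle F,G_+\rangle\le\cos\theta\,\|F\|\,\|G_-\| .$$
The same argument applies to $\mathcal C_-$, which proves (b).

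By (9), $\hat\delta_b(x)\to\frac12\log\{G_+(x)/G_-(x)\}$, and averaging over the steps gives (a). At $x=X_j$, this limit multiplied by $s_j$ equals $\frac12\log\{(Ap)_j/(Bp)_j\}$. Part (c) now follows from (13). ∎
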